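# Learning-guided sampling: hidden words and levelwise reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of guided sampling from a known class of $M$ distributions on $n$ bits when the guide is reliable only one depth at a time. Guides are exact at complete strings and have bounded total mass at each depth. The reliability constants are $9/4$ and the error is $1/16$. Suppose the target-to-guide ratio has a bounded $p$th moment under the target at every depth. For $1\le p\le\infty$, the worst-case query complexity is $\min\{M,\,n^{1+1/p}(\log M)^{(1-1/p)/2},\,n^2\}$ up to powers of $\log n$. For fixed $0<p\le1$ it is $\Theta(\min\{M,n^{1+1/p}\})$. Under a Kullback–Leibler bound it has order $\min\{M,e^{\Theta(\sqrt n)}\}$. In particular, under $\chi^2$ guidance a class of $O(n^2)$ targets can be as hard as a class of any size, so the $n\sqrt{\log M}$ bound of Golowich, Moitra, and Rohatgi does not extend to that setting. Restricting stopped reciprocal capacity to cuts with $w$ depths adds $\min\{M,n^2/w\}$ to the pointwise rate, up to logarithms. The lower bounds hide a word at a random position and use safe guides. The upper bounds come from one branching sampler that does not need safety.

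## 1 Introduction

How far can the accuracy of a guide be relaxed before knowing the class stops helping? Golowich, Moitra, and Rohatgi [2] showed that $\tilde O(n\sqrt{\log M})$ queries suffice under pointwise guidance, and Mausberg [1] proved a matching lower bound. Each paper proposes a relaxation. The first asks whether the rate survives average-case accuracy as in [3], which bounds a divergence at each depth [2, Section 1.4]. The second asks whether it survives one-sided safety together with a moment bound over cuts of mixed depths [1, Section 6]. Its quadratic sampler [1, Theorem C.1] uses only sums over single depths. This leaves open whether either safety or mixed-depth cuts are needed.

We show that mixed-depth cuts are needed and safety is not. A target can spread its hidden mass over all depths, so that the guide misses very little at any one of them. This gives a negative answer to the first question, and we find the rate for every moment order and every number of depths per cut. The matching upper bound also gives a positive answer to the second question.

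### 1.1 Model

We use the query model of [1]. The target $\mu$ is an unknown member of a known class $\mathcal F$ of at most $M$ distributions on $\{0,1\}^n$, and $\mu(u)$ is the mass of the strings with prefix $u$. The algorithm queries a fixed guide $h:\{0,1\}^{\le n}\to\mathbb R_{\ge0}$ with
$$h(\emptyset)=1,\qquad h(x)=\mu(x)\quad(|x|=n).\tag{1}$$
Its cost is a cap on the number of queries in every execution. Its error is the total variation distance between its output law and $\mu$. Computation and randomness are not charged. Logarithms without a base are natural.

Put $\rho=\mu/h$, with $\rho=0$ where $\mu=0$ and $\rho=\infty$ where $h=0<\mu$. A guide is *safe* if $h\le R\mu$. We assume only the weaker condition
$$\sum_{|u|=t}h(u)\le R\qquad(0\le t\le n).\tag{2}$$
The guide has *order $p$* if, in addition,
$$\|\rho\|_{p,t}:=\Big(\sum_{|u|=t}\mu(u)\rho(u)^p\Big)^{1/p}\le C\qquad(0\le t\le n).\tag{3}$$
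At $p=\infty$ the left side is $\max_{|u|=t}\rho(u)$, and at $p=0$ it is $\exp\sum_{|u|=t}\mu(u)\log\rho(u)$. For a guide of mass one at each depth, order one is a $\chi^2$ bound and order zero is a Kullback–Leibler bound.

In a second family of models, indexed by $1\le w\le n$, we replace (3) by
$$\mathcal C_w(\mu,h):=\max_{\mathcal A}\sum_{u\in\mathcal A}\frac{\mu(u)^2}{h(u)}\le C.\tag{4}$$
Here $\mathcal A$ ranges over prefix-free sets whose members have at most $w$ distinct lengths. The case $w=1$ is order one. The case $w=n$ is the stopped reciprocal capacity of [1], and adding safety to it gives the safe model of that paper.

Fix $R=C=9/4$ and error $1/16$. Let $Q_p(n,M)$ be the worst-case query complexity under (1), (2), (3). Let $Q^{(w)}(n,M)$ be the same under (1), (2), (4). A pointwise guide, meaning $\mu/R\le h\le R\mu$, belongs to all of these models.

### 1.2 Levelwise guidance

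For $1\le p\le\infty$, write
$$\gamma=1-\frac1p,\qquad K_p(n,M)=\min\{M,\ n^{2-\gamma}(\log M)^{\gamma/2},\ n^2\},\qquad L_n=\log(2n).$$
Thus $K_\infty$ is the pointwise rate of [1, Theorem 1.1].

**Theorem 1.1** (Levelwise characterization). *There are absolute constants $c_0,c_1>0$ such that the following hold for $n,M\ge2$.*

*(a) For $1\le p\le\infty$,*
$$c_0L_n^{-\gamma}K_p(n,M)\le Q_p(n,M)\le c_1L_n^{\gamma/2}K_p(n,M).$$

*(b) For $0<p\le1$, with constants depending only on $p$,*
$$Q_p(n,M)=\Theta(\min\{M,n^{1+1/p}\}).$$

*(c) For $p=0$,*
$$c_0\min\{M,e^{c_0\sqrt n}\}\le Q_0(n,M)\le\min\{M,e^{c_1\sqrt n}\}.$$

*All the lower bounds hold for safe guides.*

The threshold is $p=1$. For $0<p\le1$, it is optimal in the worst case either to eliminate candidates one at a time or to ignore the class. For $p>1$ learning helps, but only $p=\infty$ recovers the pointwise rate.

**Theorem 1.2** (Cuts with few depths). *There are absolute constants $c_0,c_1>0$ such that, for $n,M\ge2$ and $1\le w\le n$,*
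$$c_0\Big(\min\Big\{M,\frac{n^2}w\Big\}+\frac{K_\infty(n,M)}{L_n}\Big)\le Q^{(w)}(n,M)\le c_1\Big(\min\Big\{M,\frac{n^2}w\Big\}+\sqrt{L_n}\,K_\infty(n,M)\Big).$$
*The lower bound holds for safe guides.*

For $n^2\le M\le e^{n^2}$, the pointwise rate therefore survives exactly when cuts may use about $n/\sqrt{\log M}$ depths or more, up to logarithms. At $w=n$ the upper bound closes the fixed-error gap of [1, Section 6], even with safety weakened to (2).

Sections 2 and 3 prove the lower bounds. Section 4 derives the upper bounds from one sampling theorem, which Appendix A proves. The only nonelementary result imported is Lemma 3.2.

## 2 A hidden word

Half of the target is uniform. The other half consists of random bits, followed by a secret word, a marker, and zeros. The guide reports this half only after the marker. Since the word begins at a random position, little mass is partway through the word at any given depth.

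**Theorem 2.1** (Hidden word). *For integers $n\ge2$ and $1\le m\le n/2$, there is a class of $S=2^m$ full-support targets on $n$ bits with the following properties. Each target has a fixed positive guide that satisfies (1), has mass one at every depth, and obeys $h\le2\mu$. At every depth $t$,*
$$\sum_{|u|=t}\frac{(\mu(u)-h(u))^2}{h(u)}\le\frac{20S}{n^2},\qquad \sum_{|u|=t}\mu(u)\log\rho(u)\le\frac{m^2}n,\tag{5}$$
$$\|\rho\|_{p,t}\le\Big(1+\frac{a_pS^{p/(1+p)}}n\Big)^{1+1/p}\quad(0<p<\infty),\qquad\|\rho\|_{\infty,t}\le1+\frac{4S}n,\tag{6}$$
*where $a_p=4(1-2^{-p})^{-1/(1+p)}$. Every sampler with error at most $\delta$ on these instances has cap*
$$q\ge(1/2-\delta)S-1.\tag{7}$$

The obstruction persists when the divergence tends to zero. With $S\asymp n^{3/2}$, the $\chi^2$ divergence is $O(n^{-1/2})$ at every depth. Sampling still costs $\Omega(n^{3/2})$ queries, although $n\sqrt{\log S}$ is nearly linear.

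### 2.1 The word distribution

We allow a third symbol, which Section 3 needs. Fix integers $m,\ell\ge1$ and a marker $\star\in\{1,2\}$, and put $S=2^m$. For a string $u$ over $\{0,1,2\}$, let $U(u)=2^{-|u|}$ if $u$ is binary and $U(u)=0$ otherwise.

For $\theta\in\{0,1\}^m$ and $0\le i<\ell$, let $\sigma_{\theta,i}$ be the law of the string
$$y\,\theta\,\star\,0^{\ell-1-i},\qquad y\text{ uniform in }\{0,1\}^i.$$
Its length is $\ell+m$. Put $\sigma_\theta=\ell^{-1}\sum_i\sigma_{\theta,i}$. For a prefix $u$ of length $t$, define
$$g_\theta(u)=\frac1\ell\sum_{i:\,i+m<t}\sigma_{\theta,i}(u),\qquad \pi_t=\frac{\#\{i:i+m\ge t\}}\ell,\qquad f_\theta(u)=\frac1\ell\sum_{k=1}^m2^k\,\mathbf 1\{u\text{ ends with }\theta_{1:k}\}.$$
Thus $g_\theta$ is the mass whose marker has already appeared. It has total $1-\pi_t$ at depth $t$. It satisfies $g_\theta\le\sigma_\theta$, with equality at complete strings.

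**Lemma 2.2** (Partial matches). *At every depth $t$,*
$$-\frac m\ell U\le\sigma_\theta-g_\theta-\pi_tU\le f_\theta U,\tag{8}$$
$$f_\theta\le\frac{2S}\ell,\qquad\sum_{|u|=t}U(u)f_\theta(u)^{1+p}\le\Big(\frac2\ell\Big)^{1+p}\frac{S^p}{1-2^{-p}}\quad(0<p<\infty).\tag{9}$$
*Moreover, there are functions $c$ and $\vartheta$, independent of $\theta$, with*
$$g_\theta(u)=c(u)\,\mathbf 1\{\theta=\vartheta(u)\}.\tag{10}$$

*Proof.* The middle expression in (8) is $\ell^{-1}\sum_{i+m\ge t}(\sigma_{\theta,i}-U)$. Terms with $i\ge t$ vanish. For $k=t-i\in[1,m]$,
$$\sigma_{\theta,i}(u)=2^kU(u)\,\mathbf 1\{u\text{ ends with }\theta_{1:k}\}.\tag{11}$$
There are at most $m$ such terms, which proves (8).

If the longest match has length $k$, then $f_\theta\le2^{k+1}/\ell$. Under $U$ this event has probability at most $2^{-k}$. Summing $2^{-k}(2^{k+1}/\ell)^{1+p}$ over $k\le m$ proves (9).

Finally, term $i$ contributes to $g_\theta(u)$ exactly when $u=y\theta\star0\cdots0$ with $y\in\{0,1\}^i$. The last nonzero symbol of $u$ determines $i$. The $m$ symbols before it determine the only possible word $\vartheta(u)$, and the contribution is $c(u)=2^{-i}/\ell$. If $u$ has this form for no word, take $c(u)=0$ and any $\vartheta(u)$. $\square$

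### 2.2 The lower bound

*Proof of Theorem 2.1.* Take $\star=1$ and $\ell=n-m\ge n/2$. On binary strings, set
$$\mu_\theta=\frac{U+\sigma_\theta}2,\qquad h_\theta(u)=\frac{(1+\pi_{|u|})U(u)+g_\theta(u)}2.$$
The level sums equal one, and $\pi_n=0$ gives exact leaves. Also $U/2\le h_\theta\le U+\sigma_\theta/2\le2\mu_\theta$. We drop the subscript $\theta$.

By (8), (9), and $m^2\le2S$,
$$\sum_{|u|=t}\frac{(\mu-h)^2}h\le\frac12\sum_{|u|=t}U\Big(f^2+\frac{m^2}{\ell^2}\Big)\le\frac{8S+m^2}{2\ell^2}\le\frac{20S}{n^2}.$$
At depth $t$, the guide is obtained from the mixture $\mu$ by replacing each component $\sigma_{\theta,i}$ with $k=t-i\in[1,m]$ by $U$. That component has weight $1/(2\ell)$, and by (11) its divergence from $U$ is $k\log2$. Joint convexity bounds the Kullback–Leibler divergence by $(2\ell)^{-1}\sum_{k\le m}k\log2\le m^2/n$. This proves (5).

Put $\xi=fU/(2h)\le f$. Then (8) gives $\rho\le1+\xi$, which proves the case $p=\infty$ of (6). For finite $p$, we have $\sum h\xi^{1+p}\le\sum Uf^{1+p}$. Minkowski's inequality for the probability measure $h$ at depth $t$ now gives
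$$\sum_{|u|=t}\mu\rho^p=\sum_{|u|=t}h\rho^{1+p}\le\Big(1+\frac{a_pS^{p/(1+p)}}n\Big)^{1+p}.$$

By (10), every query is answered by one test of the form $\theta=\vartheta(u)$. This includes queries to complete strings. We count as in [1, Lemma 4.3]. Fix the random seed and answer every test negatively. At most $q$ words are tested, and all other words lead to the same output $X$. Hence $\vartheta(X)=\theta$ for at most $q+1$ words. Under $\mu_\theta$ this event has probability at least $1/2$. Averaging over the seed and a uniform $\theta$ gives $(q+1)/S\ge1/2-\delta$. $\square$

**Corollary 2.3.** *For $n,M\ge2$, $0<p\le\infty$, and $1\le w\le n$, even with safe guides,*
$$Q_p=\Omega(\min\{M,n^{1+1/p}\}),\qquad Q_0=\Omega(\min\{M,2^{\sqrt{n/2}}\}),\qquad Q^{(w)}=\Omega(\min\{M,n^2/w\}).$$
*The constants are absolute, except that the first depends on $p$ when $p<1$.*

*Proof.* The guides of Theorem 2.1 are legal when $S\le T$, with $T$ chosen as follows.

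For order $p>0$, take $T=b_pn^{1+1/p}$ with $b_p>0$ small enough in (6). When $p\ge1$ we have $a_p<6$, and $b_p=1/144$ suffices. For order zero take $T=2^{\sqrt{n/2}}$, since $1/2<\log(9/4)$. For (4) take $T=n^2/(80w)$. Indeed, $\mu^2/h\le2\mu+(\mu-h)^2/h$, so (5) gives $\mathcal C_w\le2+20wS/n^2$.

Let $T'=\min\{M,T,2^{n/2}\}$. If $T'\ge4$, let $S$ be the largest power of two at most $T'$. Then (7) gives $q\ge3S/16\ge3T'/32$. If $T'<4$, two distinct point masses with exact guides force $q\ge1$. In each of the three cases $2^{n/2}=\Omega(T)$. $\square$

## 3 Many hidden words

For $p>1$, larger classes are harder. We use the reused table of [1, Appendix B] and replace each of its combs by a hidden word. A row of length about $\ell$ then costs $\ell^{1+1/p}$ queries to open, compared with $\ell$ for a comb.

**Theorem 3.1** (Table of words). *Let $1\le p\le\infty$, let $r\ge8$ be a power of two, and let $\ell,m\ge1$ be integers with*
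$$S=2^m\le\ell^{1+1/p}/16,\qquad n\ge2+2r(2\log_2r+\ell+m).$$
*There is a class of at most $2(2S)^{2r^2}$ targets on $n$ bits, with guides of order $p$ satisfying $h\le(4/3)\mu$, on which error $1/16$ requires*
$$q>2^{-17}(S-1)r^2.$$

The information bound concerns the following experiment. Draw a uniform bit $\zeta$. Independently choose two label vectors in $\{0,1\}^{r^2}$: the vector $Y_\zeta$ is uniform with $r^2/2+r$ ones, and $Y_{1-\zeta}$ is uniform with $r^2/2-r$ ones. Draw independent uniform keys $\theta_{a,j}$ from a set of size $S\ge2$, for $a\in\{0,1\}$ and $j\in[r^2]$.

A *batch* is an ordered list of at most $r$ guesses of individual keys. The guesses are checked in turn. A correct guess of $\theta_{a,j}$ reveals $Y_{a,j}$. The first incorrect guess is reported and ends the batch.

**Lemma 3.2** (Mausberg [1, Definition B.4 and Lemma B.8]). *Let $r\ge8$ be a power of two. For an adaptive randomized algorithm making at most $\epsilon(S-1)r^2$ batches, the transcript laws under $\zeta=0$ and $\zeta=1$ have total variation distance at most $8\sqrt\epsilon+32\epsilon$.*

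### 3.1 Targets and guides

We first work over $\{0,1,2\}$, with marker $\star=2$ and keys in $\{0,1\}^m$. This marker gives an incorrect guess mass zero. Otherwise one long query could read the outcomes of $r$ unrelated guesses.

A block consists of a binary address $j\in[r^2]$, of length $2\log_2r$, and a string $s$ of length $\ell+m$. For $a\in\{0,1\}$, give it weight
$$\omega_a(j,s)=r^{-2}\Big(U(s)+\tfrac14Y_{a,j}\,\sigma_{\theta_{a,j}}(s)\Big).$$
Nonbinary addresses have weight zero. Extend $\omega_a$ additively to prefixes of blocks. The total weight is
$$\omega_a(\emptyset)=\frac98\Big(1\pm\frac2{9r}\Big),$$
with the plus sign for $a=\zeta$. The target is a root bit followed by $r$ blocks:
$$\mu(a,z_1,\dots,z_r)=\frac1Z\prod_{i=1}^r\omega_a(z_i),\qquad Z=\omega_0(\emptyset)^r+\omega_1(\emptyset)^r.$$
The value of $Z$ is the same for all instances. The odds that the root bit equals $\zeta$ are at least $e^{4/9}>3/2$, so
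$$\mu(X_1=\zeta)\ge3/5.\tag{12}$$

For a prefix $v$ of a block, let $\tilde\omega_a(v)=2^{-|v|}$ if $v$ is binary, and $\tilde\omega_a(v)=\omega_a(v)$ otherwise. The two weights agree on complete blocks. For $1\le b\le r$ and a proper, possibly empty, block prefix $v$, set
$$h(a,z_1,\dots,z_{b-1},v)=\frac1Z\Big(\prod_{i<b}\omega_a(z_i)\Big)\,\tilde\omega_a(v)\,(9/8)^{r-b}.\tag{13}$$
Use (1) at the root and the leaves. Strings beginning with $2$ have mass and guide zero.

**Lemma 3.3** (Guide validity). *This guide satisfies $h\le(4/3)\mu$, and $\|\rho\|_{p,t}\le9/4$ at every depth.*

*Proof.* The guide and target have the same support. On that support, at the prefix in (13),
$$\rho=\frac{\omega_a(v)}{\tilde\omega_a(v)}\Big(1\pm\frac2{9r}\Big)^{r-b}.$$
The last factor lies in $[7/9,e^{2/9}]\subset[3/4,4/3]$.

The first factor equals one when $v$ is not binary. It lies in $[1,5/4]$ when the address is incomplete. For binary $v=(j,s)$, write $f=f_{\theta_{a,j}}(s)$. No marker has appeared, so $g_{\theta_{a,j}}(s)=0$, and (8) places the factor in $[1,(5+f)/4]$. Safety follows.

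Let $F=f$ when $v=(j,s)$ is binary and $f>1$. Let $F=0$ in every other case. Then $\rho\le\frac43(\frac32+\frac F4)$. Given $a$ and $j$, a binary $s$ has target probability at most $U(s)(5+f)/4$. When $f>1$, this is at most $\frac32U(s)f$. For finite $p\ge1$, (9) therefore gives
$$(\mathbb E_\mu F^p)^{1/p}\le\Big(3(2/\ell)^{1+p}S^p\Big)^{1/p}\le\frac{12S}{\ell^{1+1/p}}\le\frac34.$$
For $p=\infty$, we have $f\le2S/\ell<1$ and hence $F=0$. In both cases $\|\rho\|_{p,t}\le\frac43(\frac32+\frac3{16})=\frac94$. $\square$

*Proof of Theorem 3.1.* There are at most $2(2S)^{2r^2}$ choices of the bit, labels, and keys.

Each ternary query is answered by one batch. A binary block, complete or partial, contributes a public factor. On a nonbinary string $s$, (8) gives $\sigma_\theta(s)=g_\theta(s)$. By (10), every other block therefore contributes a public multiple of $Y_{a,j}\mathbf 1\{\theta_{a,j}=\vartheta(s)\}$, or is publicly zero. Submit these at most $r$ guesses. One incorrect guess makes the answer zero. If all are correct, the revealed labels determine it.

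Encode $0,1,2$ as $00,01,10$, and give the unused pair mass and guide zero. At odd depths define $h(u)=h(u0)+h(u1)$. Safety is preserved. The function $(x,y)\mapsto x^{1+p}/y^p$ is convex and homogeneous of degree one, hence subadditive. Thus the moment at an odd depth is at most that at the next depth. The same holds for the maximum ratio. Pad to length $n$ with zeros, using exact guide values on the padding. Each binary query now costs at most two batches.

By (12), the root bit of an accurate sample predicts $\zeta$ with probability at least $3/5-1/16=1/2+3/80$. The two transcript laws must then have distance at least $3/40$. If $2q\le2^{-16}(S-1)r^2$, Lemma 3.2 bounds that distance by $65/2048<3/40$. $\square$

### 3.2 Choice of parameters

*Lower bounds in Theorems 1.1 and 1.2.* Corollary 2.3 proves the lower bounds in Theorem 1.1(b) and (c). For (a), put
$$r_*=\min\Big\{\sqrt{\frac{\log M}{8L_n}},\ \frac n{256L_n}\Big\}.$$
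Then $\min\{\sqrt{\log M},n\}/L_n=O(r_*)$, so
$$L_n^{-\gamma}K_p(n,M)=O(\min\{M,n^{2-\gamma}r_*^\gamma\}).\tag{14}$$
If $r_*<8$, Corollary 2.3 suffices.

Otherwise let $r$ be the largest power of two at most $r_*$. Let $\ell=\lfloor n/(8r)\rfloor$, and let $S=2^m$ be the largest power of two at most $\ell^{1+1/p}/16$. Then $\ell\ge\max\{32,3L_n\}$, so $S\ge2$, $m\le\ell$, and $2\log_2r\le\ell$. The required length is at most $2+6r\ell\le n$. Since $2S\le n^2$ and $\log M\ge512L_n$, the logarithm of the class size is at most
$$\log2+4r^2L_n\le\log2+\tfrac12\log M\le\log M.$$
Theorem 3.1 gives $q=\Omega(r^2(n/r)^{2-\gamma})=\Omega(n^{2-\gamma}r_*^\gamma)$. Together with (14), this proves (a).

A guide of order $\infty$ satisfies (4) for every $w$, so $Q^{(w)}\ge Q_\infty$. Combining this with Corollary 2.3 proves the lower bound in Theorem 1.2. $\square$

## 4 Sampling without safety

The following theorem splits the ratio $\rho$ at a threshold $\lambda$. The part below the threshold is charged about $\sqrt{\log M}$ times. The excess is charged at every depth.

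**Theorem 4.1** (Branching with learned proposals). *Let $M\ge2$ and $0<\delta<1$, and let $A,B\ge1$ and $\lambda\ge0$ be public. Suppose $h$ satisfies (1), and some set $\mathcal G$ of leaves with $\mu(\mathcal G)\ge1-\delta/2$ satisfies*
$$\sum_{|u|<n}h(u)\le A,\qquad\sum_{x\in\mathcal G}\mu(x)\sum_{t=0}^n\big(\rho(x_{1:t})-\lambda\big)_+\le B.\tag{15}$$
*The algorithm need not know $\mathcal G$. Put $\Lambda=\log\big(4A(\lambda+B)\log(2M)/\delta\big)$. There is a sampler with error at most $\delta$ and cap*
$$O\Big(A\delta^{-3}\Big(B+\lambda\sqrt{\Lambda(\Lambda+\log M)}\Big)\Big).$$
*The implicit constant is absolute.*

At $\lambda=0$, with $\mathcal G$ the set of all leaves, this has the order of [1, Theorem C.1]. The deductions below hold for any fixed $R,C\ge1$ and $0<\delta<1$, with constants depending on them. We take $A=Rn$ unless stated otherwise.

In every model, $M-1$ queries suffice. A leaf on which two remaining candidates differ eliminates at least one of them. This also settles the case $M\le n$ of both main theorems.

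### 4.1 Levelwise moments

*Upper bounds in Theorem 1.1.* (a) Let $\mathcal G$ contain all leaves. Order $p\ge1$ implies order one, so $\lambda=0$ and $B=C(n+1)$ give the cap $O(n^2)$.

Now suppose $M>n$, and put $k=\sqrt{L_n\log M}>1$. It remains to prove the cap $O(n^{2-\gamma}k^\gamma)$. For $k>n$ this follows from the quadratic cap. For $k\le n$, take $\lambda=C(n/k)^{1/p}$ and $B=2\lambda k$. If $p=\infty$, the excess in (15) is zero. Otherwise $(\rho-\lambda)_+\le\rho^p\lambda^{1-p}$ bounds it by $(n+1)C^p\lambda^{1-p}\le B$. Here $\Lambda=O(L_n)$ and $L_n\le2\log M$, so the cap is $O(n\lambda k)=O(n^{2-\gamma}k^\gamma)$.

(b) Put $H=C(2(n+1)/\delta)^{1/p}$, and let $\mathcal G$ be the leaves with $\rho\le H$ at every prefix. Markov's inequality and a union bound give $\mu(\mathcal G)\ge1-\delta/2$. Take $\lambda=0$ and $B=(n+1)C^pH^{1-p}=\delta H/2$. The cap is $O(nH)=O_p(n^{1+1/p})$.

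(c) By (2), the mean of $(\log(1/\rho))_+\le1/\rho$ under $\mu$ is at most $R$ at each depth. The mean of $(\log\rho)_+$ is therefore at most $R+\log C$. With $c=2(R+\log C)/\delta$, the set
$$\mathcal G=\Big\{x:\sum_{t=1}^n(\log\rho(x_{1:t}))_+\le cn\Big\}$$
has mass at least $1-\delta/2$.

Let $k=\lceil\sqrt n\rceil$. Keep the values at the root and leaves, and at each other depth $t$ replace the guide by
$$h'(u)=\max_{0\le j\le\min\{k,t\}}2^{-j}h(u_{1:t-j}).$$
One query to $h'$ costs at most $k+1$ queries to $h$. Its level sums are at most $(k+1)R$.

Let $u$ be a prefix of a leaf in $\mathcal G$. Some ancestor $v$ in the maximum has $\rho(v)\le e^{ck}$. This follows by averaging when $t\ge k$, and the root serves when $t<k$. Since $\mu(u)\le\mu(v)$, we get $\mu(u)\le2^ke^{ck}h'(u)$. Apply Theorem 4.1 to $h'$ with $\lambda=0$, $A=(k+1)Rn$, and $B=(n+1)2^ke^{ck}$. The cap is $e^{O(\sqrt n)}$. $\square$

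### 4.2 Cuts with few depths

*Upper bound in Theorem 1.2.* Condition (4) implies order one, so the caps $M-1$ and $O(n^2)$ are available. It suffices to prove the cap $O(n^2/w+n\sqrt{L_n\log M})$ for $n<M\le e^{n^2}$.

Put $\lambda=6C/\delta$ and
$$J(x)=\{t\in[n]:\rho(x_{1:t})>\lambda\},\qquad\mathcal G=\{x:|J(x)|\le n/(2w)\}.$$
Draw $w$ independent uniform depths from $[n]$. Stop each path $x$ at the smallest drawn depth in $J(x)$, if there is one. The stopped prefixes form a prefix-free set $\mathcal A$ with at most $w$ depths. By (4),
$$\sum_{u\in\mathcal A}\mu(u)\rho(u)\le C,\qquad\text{and hence}\qquad\sum_{u\in\mathcal A}\mu(u)\le C/\lambda.\tag{16}$$

A path outside $\mathcal G$ is stopped with probability at least $1-e^{-1/2}>1/3$. Averaging the second inequality gives $1-\mu(\mathcal G)\le3C/\lambda=\delta/2$.

For $x\in\mathcal G$ and $t\in J(x)$, the path stops at $t$ whenever one draw equals $t$ and all the others miss $J(x)$. This has probability
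$$\frac wn\Big(1-\frac{|J(x)|}n\Big)^{w-1}\ge\frac w{2n}.$$
Averaging the first inequality in (16) therefore proves (15) with $B=2Cn/w$. Since $\Lambda=O(L_n)$, Theorem 4.1 gives the claimed cap. $\square$

## 5 Remaining gaps

The rates for $0<p\le1$ are determined up to constants, as is the term $\min\{M,n^2/w\}$ in Theorem 1.2. For $p>1$, the two sides of Theorem 1.1(a) differ by a factor $O(L_n^{3\gamma/2})$. We do not determine the constant in the exponent for $p=0$. The rates concern fixed error, and we do not claim that the factor $\delta^{-3}$ in Theorem 4.1 is optimal. As in [1, 2], the sampler enumerates the class.

### 5.1 Related work

Rohatgi et al. [4] analyze backtracking under average-case value errors. Golowich et al. [3, Theorem 1.1] analyze particle filtering under a $\chi^2$ bound at each depth and bounded action-level coverage. The instances of Theorem 2.1 with $S=O(n^2)$ meet both hypotheses of that theorem: a uniform binary reference has coverage at most two. The nearly quadratic lower bounds of [1, 2] hold for pointwise guides, but they need classes of size $\exp(\tilde\Omega(n^2))$. Theorem 2.1 needs only $O(n^2)$ targets.

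A guide that reports the truth one step late appears in [4] as a failure case for a particular sampler. Ours withholds a whole word and defeats all algorithms. Up to scaling, $f_\theta$ is the gamblers' fortune in Li's analysis of pattern occurrences [5]. The reused table, its fixed label counts, and the batch oracle in Section 3 are due to Mausberg [1].

The sampler combines several known ideas. Mixture proposals with restarts at partial strings come from [2]. Pooling the leaves of a branching process follows [1, Appendix C]. The heights carried by our particles are the tickets of Hairer and Weare [6], who trace the idea to RESTART splitting. Candidates are reweighted multiplicatively, in the spirit of [7]. The additional steps are a second-moment bound for ticketed excursions in terms of $\rho$, and an inequality that bounds the number of restarts by the variance they create.

## AI disclosure

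This paper was written by Claude, an AI model. Its proofs have not been machine-checked.

## A Proof of the sampling theorem

Remove the zero-mass leaves from $\mathcal G$, and let $\nu$ be the restriction of $\mu$ to $\mathcal G$. Call a node *live* if $h$ is positive at all of its prefixes, including the node itself. By (15), every node with $\nu(v)>0$ is live. On live nodes put
$$z(v)=\frac{\nu(v)}{h(v)},\qquad\Delta(v)=(\rho(v)-\lambda)_+.$$
Then
$$z\le\rho\le\lambda+\Delta,\qquad\sum_v\nu(v)\Delta(v)\le B.\tag{17}$$
At a live leaf, $z$ is the indicator of $\mathcal G$. These quantities appear only in the analysis.

### A.1 One excursion

Fix $\Gamma>1$, a live nonleaf $u$, and a full-support distribution $\eta$ on the leaves below $u$. For $v\succeq u$, let
$$Z(v)=\frac{h(v)}{h(u)\eta(v)}.$$
On each path from $u$, stop at the first node that is a leaf or has $Z\notin[1/\Gamma,\Gamma]$. Let $\partial$ be the set of live stopping nodes. Let $I$ be the set of nodes reached strictly before stopping, so $u\in I$.

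A particle is a pair $(v,y)$ with *height* $0<y\le Z(v)$. An excursion starts with one particle at $u$, with height uniform in $(0,1]$. A particle $(v,y)$ with $v\in I$ queries $h(v0)$ and $h(v1)$. It then produces children by two independent rules.

1. *Continuation.* Choose a bit $b$ with probability $\eta(vb)/\eta(v)$. If $y\le Z(vb)$, create $(vb,y)$.
2. *Births.* Independently for each $b$ with $Z(vb)>Z(v)$, create particles at $vb$ whose heights form a Poisson process on $(Z(v),Z(vb)]$ with intensity $\eta(vb)/(\eta(v)Z(v))$.

Particles at $\partial$ are *terminal*. Heights never decrease along an ancestral line. Let $W$ be the sum of $z(s)$ over the locations $s$ of all terminal particles.

**Lemma A.1** (Excursion moments). *The expected number of particles at $v\in I\cup\partial$ is $h(v)/h(u)$. Moreover, $\mathbb EW=z(u)$, and with $\kappa=\lambda(3+4\log\Gamma)$,*
$$\mathbb EW^2\le\kappa z(u)+\frac1{h(u)}\Big(\sum_{s\in\partial}\nu(s)\Delta(s)+2\sum_{v\in I}\nu(v)\Delta(v)\Big).\tag{18}$$

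*Proof.* We claim that particles at $v$ have intensity $\eta(v)\,dy$ on $(0,Z(v)]$. This holds at $u$. If it holds at $v\in I$, continuation supplies intensity $\eta(vb)$ at $vb$ for heights up to $\min\{Z(v),Z(vb)\}$. The expected number of particles at $v$ is $\eta(v)Z(v)$, so births supply the same intensity on the remaining interval. This proves the claim and the expected counts. Summing over $\partial$ gives $\mathbb EW=z(u)$.

Next we count births along a line. Weight each particle by the number of births in its ancestral line, including its own. Write the weighted intensity at $v$ as $\eta(v)\psi_v(y)\,dy$. Then $\psi_u=0$, and
$$\psi_{vb}(y)=\begin{cases}\psi_v(y),&y\le\min\{Z(v),Z(vb)\},\\[2pt]1+Z(v)^{-1}\int_0^{Z(v)}\psi_v,&Z(v)<y\le Z(vb).\end{cases}$$
Let $\Psi(y)=(1+\log(\Gamma y))\mathbf 1\{y>1/\Gamma\}$. For $t\ge1/\Gamma$ we have $\int_0^t\Psi=t\log(\Gamma t)$. Suppose $v\in I$ and $\psi_v\le\Psi$. The second case above is then at most $1+\log(\Gamma Z(v))$, which is at most both $\Psi(y)$ and $1+2\log\Gamma$. By induction, $\psi_v\le\min\{\Psi,1+2\log\Gamma\}$ at every node.

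For $s\in\partial$ and $u\preceq v\prec s$, consider the particles at $s$ whose line has a birth on the step leaving $v$. Write their expected number as $b(v,s)h(s)/h(u)$. We have shown that
$$0\le b(v,s)\le1,\qquad\sum_{u\preceq v\prec s}b(v,s)\le1+2\log\Gamma.\tag{19}$$

Let $\bar W(v,y)$ be the expected contribution to $W$ from the descendants of a particle $(v,y)$. Let $\beta(v)$ be the part that comes through its newborn children; this part does not depend on $y$. Counting terminal descendants gives
$$\int_0^{Z(v)}\bar W(v,y)\eta(v)\,dy=\frac{\nu(v)}{h(u)},\qquad h(v)\beta(v)=\sum_{s\in\partial,\ s\succ v}\nu(s)b(v,s).\tag{20}$$

Expand $W^2$ over ordered pairs of terminal particles. The diagonal has expectation $\sum_s\nu(s)z(s)/h(u)$. Group the other pairs by their last common ancestor $(v,y)$. Births are Poisson and independent of the continuation, and there is at most one continuation. The pairs belonging to one such ancestor therefore contribute, in expectation,
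$$\beta(v)^2+2\beta(v)\big(\bar W(v,y)-\beta(v)\big)\le2\beta(v)\bar W(v,y).$$
By (20), integration over the particles at $v$ gives at most $2\beta(v)\nu(v)/h(u)=2z(v)h(v)\beta(v)/h(u)$. Hence
$$h(u)\,\mathbb EW^2\le\sum_{s\in\partial}\nu(s)\Big(z(s)+2\sum_{u\preceq v\prec s}b(v,s)z(v)\Big).$$
Substitute $z\le\lambda+\Delta$. Apply the second bound in (19) to the terms with $\lambda$, and the first to the terms with $\Delta$. Since $\sum_{s\in\partial,\,s\succ v}\nu(s)=\nu(v)$, this proves (18). $\square$

### A.2 The sampler

Set
$$H=\lambda+B,\qquad\Phi=B+\lambda\sqrt{\Lambda(\Lambda+\log M)},\qquad P=\lceil3000\,\Phi/\delta^2\rceil,\qquad\Gamma=e^{26\Lambda}.$$
We have $\Lambda\ge1$, $\Phi\le2He^\Lambda$, and $AH/\delta\le e^\Lambda$. Consequently,
$$PA^2H\le6002\,e^{3\Lambda}\le\sqrt\Gamma,\qquad\kappa\le107\lambda\Lambda.\tag{21}$$

Add the uniform distribution to $\mathcal F$, and give each candidate $\phi$ weight $\alpha(\phi)=1$. Write $\phi(v\mid u)=\phi(v)/\phi(u)$, using the uniform conditional law when $\phi(u)=0$. Place $P$ *tokens* at the root. While a token remains at a nonleaf, repeat these steps.

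1. Remove a token of least depth, at $u$ say. Run an excursion from $u$ with proposal
$$\eta(v)=\sum_\phi\alpha(\phi)\phi(v\mid u)\Big/\sum_\phi\alpha(\phi).$$
2. Let $s_1,\dots,s_N$ be the locations of the terminal particles, with multiplicity. Place a token at each, retaining its guide value.
3. Multiply each weight $\alpha(\phi)$ by
$$1+\frac1{PA}\sum_{j=1}^N\frac{\phi(s_j\mid u)}{\eta(s_j)}.\tag{22}$$

Finally, output the location of a uniformly chosen token, or a fixed string if none remains. We impose the cap in Section A.4.

Each excursion is finite almost surely and creates only deeper tokens, so the process ends almost surely. Index the excursions by $i$. For fixed $h$, the history before excursion $i$ determines $u_i$, $I_i$, and $\partial_i$.

**Lemma A.2** (Occupation). *For live $v$, put*
$$a(v)=\mathbb E\sum_i\frac{\mathbf 1\{v\in I_i\}}{h(u_i)},\qquad c(v)=\mathbb E\sum_i\frac{\mathbf 1\{v\in\partial_i\}}{h(u_i)}.$$
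*Then $a(v)=P$ at nonleaves. Also $c(v)\le P$, with equality at leaves.*

*Proof.* Clearly $a(\emptyset)=P$ and $c(\emptyset)=0$. Let $v\ne\emptyset$ have parent $v^-$. Then $v^-\in I_i$ exactly when $v\in\partial_i$ or $v\in I_i\setminus\{u_i\}$. Thus $a(v^-)=c(v)+a'(v)$, where $a'(v)$ is the part of $a(v)$ with $u_i\ne v$.

At a leaf, $a'(v)=0$. At a nonleaf, Lemma A.1 shows that $h(v)c(v)$ tokens are placed at $v$ in expectation. Each starts one excursion, so $a(v)=a'(v)+c(v)=a(v^-)$. Induction on depth completes the proof. $\square$

The expected number of queries is therefore at most $2PA$. The expected number of excursions starting at $v$ is at most $Ph(v)$, for a total of at most $PA$. The expected number of terminal particles is also at most $PA$, because the leaves and the root have the same total guide mass. A live leaf $x$ receives $P\mu(x)$ tokens in expectation.

### A.3 Restarts and variance

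Define
$$V=\mathbb E\sum_iW_i^2,\qquad\Sigma=\mathbb E\sum_iz(u_i).$$
The second quantity is a weighted count of restarts. We bound each quantity in terms of the other.

**Lemma A.3** (Total variance). *$V\le\delta^2P^2/4$.*

*Proof.* Lemma A.2 gives $\Sigma\le P\sum_{|v|<n}\nu(v)\le Pn$. Sum (18) over the excursions and use Lemma A.2 and (17). This gives
$$V\le\kappa\Sigma+3PB<\infty.\tag{23}$$

Call excursion $i$ *productive* if $\rho(u_i)\le H$ and it has a terminal particle at a nonleaf $s$ with $\rho(s)\ge1/A$. Let $D$ be the number of productive excursions. Such a particle has $Z(s)<1/\Gamma$ or $Z(s)>\Gamma$.

In the first case, the initial height of the excursion was below $1/\Gamma$. The expected number of such excursions is at most $PA/\Gamma\le1$.

In the second case,
$$\frac{\mu(s\mid u_i)}{\eta(s)}=Z(s)\frac{\rho(s)}{\rho(u_i)}>\frac\Gamma{AH}.$$
By (21), the update (22) then multiplies the target's weight by at least $\sqrt\Gamma=e^{13\Lambda}$. No update decreases that weight. Each update multiplies the total weight by exactly $1+N/(PA)$. The expected logarithm of the final total weight is therefore at most $\log(M+1)+1$. Combining the two cases,
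$$\mathbb ED\le1+\frac{1+\log(M+1)}{13\Lambda}\le D_0:=\frac{2(\Lambda+\log M)}\Lambda.$$

Every excursion starts from an initial token or from a nonleaf terminal particle. The initial tokens contribute at most $P$ to $\Sigma$. Terminal particles with $\rho(s)<1/A$ contribute at most $PA\cdot A^{-1}=P$. Terminal particles of excursions with $\rho(u_i)>H$ contribute at most
$$\mathbb E\sum_iW_i\mathbf 1\{\rho(u_i)>H\}=\mathbb E\sum_iz(u_i)\mathbf 1\{\Delta(u_i)>B\}\le\frac PB\sum_v\nu(v)\Delta(v)\le P.$$
All remaining nonleaf terminal particles belong to productive excursions. By Cauchy–Schwarz, they contribute at most $\mathbb E(D\sum_iW_i^2)^{1/2}\le\sqrt{D_0V}$. Thus
$$\Sigma\le3P+\sqrt{D_0V}.\tag{24}$$

Insert (24) into (23), and use $\kappa\sqrt{D_0V}\le(\kappa^2D_0+V)/2$. With (21), this yields
$$V\le6P(\kappa+B)+\kappa^2D_0\le642\,P\Phi+2\cdot107^2\,\Phi^2\le\delta^2P^2/4.\qquad\square$$

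### A.4 The output law

*Proof of Theorem 4.1.* For a set $F$ of leaves, let $T_F$ be the number of final tokens in $F$. Let $T$ be the total number of final tokens. Excursion $i$ changes the sum of $z$ over the current tokens by $W_i-z(u_i)$. Hence
$$T_{\mathcal G}-P\mu(\mathcal G)=\sum_i\big(W_i-z(u_i)\big).$$
The summands are martingale differences. Orthogonality and Fatou's lemma bound the second moment of the sum by $V$. Its mean is zero by Lemma A.2, so its positive part has mean at most $\sqrt V/2$.

Let $\mathcal D$ be the set of leaves that are not live; it is disjoint from $\mathcal G$. Then $\mathbb ET_F=P\mu(F\setminus\mathcal D)$. With the convention $0/0=0$, the output $X$ satisfies $\mathbb P(X\in F)\ge\mathbb E[T_F/T]$. Therefore
$$\mu(F)-\mathbb P(X\in F)\le\mu(\mathcal D)+\mathbb E\Big[\frac{T_F}P-\frac{T_F}T\Big]\le\mu(\mathcal D)+\frac{\mathbb E(T-P)_+}P.$$
Now $(T-P)_+\le(T_{\mathcal G}-P\mu(\mathcal G))_++(T-T_{\mathcal G})$. The last term has mean $P(1-\mu(\mathcal G)-\mu(\mathcal D))$. By Lemma A.3, the error of the uncapped sampler is at most
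$$1-\mu(\mathcal G)+\frac{\sqrt V}{2P}\le\frac\delta2+\frac\delta4.$$

Finally, stop and output the fixed string if more than $\lceil8PA/\delta\rceil$ queries would be needed. Markov's inequality bounds the probability of this event by $\delta/4$. The capped sampler has error at most $\delta$ and cap $O(A\Phi/\delta^3)$. $\square$
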